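\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathbb{A}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\DMVC}{\textup{\texttt{dist}-\textsc{Diverse-MVC}}}

\title{On the optimal running time for diverse minimum vertex covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baste, Robin and Voge find $r$ diverse minimum vertex covers, of size $k$, in time $2^{O(r^2k^2)}$ up to polynomial factors. Diversity is the minimum or the sum of the pairwise Hamming, Jaccard or Otsuka--Ochiai distances.
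Assuming the Exponential Time Hypothesis, we determine the best exponent for these six measures, up to an absolute constant factor, whenever $r$ is a fixed and sufficiently large power of two.
It is $\Theta(k\log r)$ for the sums of Hamming and of Otsuka--Ochiai distances. It is $\Theta(rk)$ for the three minimum measures and for the sum of Jaccard distances, so for these four measures trying all $r$-tuples of covers is essentially optimal.
The lower bounds hold on graphs with at most $2k$ vertices.
The main step encodes a 3-CNF formula with $\Theta(rk)$ clauses in the question of whether $r$ minimum vertex covers form an approximate regular simplex.
\end{abstract}

\section{Introduction}

A \emph{diversity problem} asks for $r$ solutions of an instance that lie far apart according to some measure. The study of such problems with $r$ and the solution size $k$ as parameters began in~\cite{BFJ,BJM}, with \textsc{Vertex Cover} as the leading example. For instance, $r$ vertex covers of size at most $k$ with the largest sum of Hamming distances can be found in time $2^{rk}$~\cite{BJM}. Throughout the introduction we omit polynomial factors.

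Several meta-algorithms now turn a procedure that finds one solution into one that finds diverse solutions. Kumabe~\cite{Kum} gives one for Hamming distances. Baste, Robin and Voge~\cite{BRV} handle every \emph{naturally diverse} measure with $2^{O(r^2k^2)}$ calls to a completion algorithm. Ashok et al.~\cite{ACN} handle a related class of measures with $2^{O(rk\log(rk))}$ oracle calls.

The first application in~\cite{BRV} is \textsc{Minimum Vertex Cover}. Besides pairwise disjointness, which is easy for this problem, six measures are considered there: the minimum and the sum of the Hamming, Jaccard and Otsuka--Ochiai distances. All six receive the bound $2^{O(r^2k^2)}$. A graph has at most $2^k$ minimum vertex covers, so enumerating the $r$-tuples already lowers this to $2^{rk}$. We ask how much further one can go, and whether the answer depends on the measure. To our knowledge, no lower bound with an exponent growing with $r$ was known for this problem.

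\paragraph{Our results.}
We prove the following bounds, in which $\kappa>0$ is an absolute constant. The lower bounds assume the Exponential Time Hypothesis (ETH). They hold for each fixed and sufficiently large power of two $r$, on graphs with at most $2k$ vertices.
\begin{center}
\begin{tabular}{lccc}
\hline
Measure & Possible & Impossible & Theorem\\
\hline
\texttt{MinHam}, \texttt{MinJac}, \texttt{MinOts}, \texttt{SumJac} & $2^{rk}$ & $2^{\kappa rk}$ & \ref{th:hard}\\
\texttt{SumHam}, \texttt{SumOts} & $2^k(r+1)^{2k}$ & $2^{\kappa k\log r}$ & \ref{th:sumalg}, \ref{th:sumhard}\\
\hline
\end{tabular}
\end{center}
Our main result is the lower bound in the first line. Completion for vertex covers takes time $2^{O(k)}$. Hence, under ETH, no version of the meta-algorithm of~\cite{BRV} can work with $f(r)\cdot2^{o(r)\cdot k}$ steps and calls, for any function $f$. The table also separates measures that look interchangeable. On sets of equal size, the Jaccard distance is an increasing function of the Hamming distance. Yet summing the former instead of the latter raises the exponent from $k\log r$ to $rk$.

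The difficulty is that each cover must carry $\Omega(k)$ bits of a satisfying assignment, while two covers interact only through one number, their distance. A standard approach is to route the bits through a network of bounded degree, which costs a factor $\log r$ in the exponent, as in Marx's lower bound for sparse constraint problems~\cite{Marx}. We avoid this loss by testing consistency with a Fourier transform of constant precision.

The proof also uses known ideas: expander codes~\cite{SS}, the packing of induced matchings familiar from Ruzsa--Szemer\'edi graphs (see~\cite{FLN}), Krivine's use of the sine in Gaussian rounding~\cite{Kri}, and the optimality of the simplex for convex energies (see~\cite{CK}). The second line of the table is easier. It adapts the bounds for multicoloring presented by Bonamy et al.~\cite{BKP}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:red} gives a reduction that does not depend on the measure. Sections~\ref{sec:hard} and~\ref{sec:sum} prove the two lines of the table. Section~\ref{sec:concl} states the remaining questions.

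\section{Preliminaries}\label{sec:prelim}

\paragraph{Sets and matrices.}
We write $[a,b]$ for the integers from $a$ to $b$. Logarithms are binary, and $\sgn(0)=1$. The identity and all-ones matrices are $I$ and $J$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $A\preceq B$ when $B-A$ is positive semidefinite. A \emph{character} of $\F^e$ is a map $g\mapsto(-1)^{a\cdot g}$, viewed as a column vector. The characters satisfy $\sum_\chi\chi\chi^\top=2^eI$.

\paragraph{Distance functions.}
For two sets $S,S'$ of the same size $k\ge1$, let $\delta=\delta(S,S')=|S\triangle S'|/(2k)$. Their Hamming, Otsuka--Ochiai and Jaccard distances are
\begin{equation}\label{eq:dist}
\texttt{Ham}=2k\delta,\qquad
\texttt{Ots}=1-\frac{|S\cap S'|}{k}=\delta,\qquad
\texttt{Jac}=\frac{|S\triangle S'|}{|S\cup S'|}=\frac{2\delta}{1+\delta}.
\end{equation}
For a tuple $(S_1,\dots,S_r)$, the prefixes \texttt{Min} and \texttt{Sum} denote the minimum and the sum over all pairs $p<q$. For each resulting measure \texttt{dist} we study the following problem.

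\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\DMVC\\
\textbf{Input:} A graph $G$, an integer $r\ge2$ and a rational number $d$.\\
\textbf{Output:} Minimum vertex covers $S_1,\dots,S_r$ of $G$ with $\texttt{dist}(S_1,\dots,S_r)\ge d$, or \texttt{No} if there are none.
\end{minipage}}
\end{center}

The threshold is rational because \texttt{Jac} and \texttt{Ots} take values between $0$ and $1$. The letter $k$ always denotes the size of a minimum vertex cover. There are at most $2^k$ such covers, and branching on edges lists them in time $2^k|V(G)|^{O(1)}$.

\paragraph{Cell graphs.}
A \emph{cell graph} is a graph with a partition of its vertices into cliques of size at least two, called \emph{cells}, such that some independent set meets every cell. Such an independent set $T$ is a \emph{transversal}, and $T(c)$ is its vertex in the cell $c$. The minimum vertex covers are exactly the complements of the transversals. Thus $k=\sum_c(|c|-1)$ and $|V(G)|\le2k$.

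Let $\hat T$ be the indicator vector of $T$ with $1/|c|$ subtracted on each cell $c$. A cell $c$ contributes $1-1/|c|$ to $\langle\hat T,\hat T'\rangle$ if $T(c)=T'(c)$, and $-1/|c|$ otherwise. The \emph{Gram matrix} of a tuple of transversals consists of these inner products. The contribution of any set of cells to it is positive semidefinite.

Every $\hat T$ has squared norm $D=\sum_c(1-1/|c|)\le k/2$. If $S_p$ is the complement of $T_p$, then $\delta(S_p,S_q)=(D-\langle\hat T_p,\hat T_q\rangle)/k$. Summing gives the identity behind the Plotkin bound:
\begin{equation}\label{eq:plotkin}
\sum_{p<q}\delta(S_p,S_q)=\binom r2\delta_0-\frac1{2k}\Big\|\sum_{p=1}^r\hat T_p\Big\|^2,
\qquad\text{where }\delta_0=\frac{rD}{(r-1)k}\le1.
\end{equation}

\begin{definition}[simplex]
Minimum vertex covers $S_1,\dots,S_r$ of a cell graph form an \emph{$\eta$-simplex} if $|\delta(S_p,S_q)-\delta_0|\le\eta$ for all $p\ne q$. Equivalently, $\langle\hat T_p,\hat T_q\rangle$ is within $\eta k$ of $-D/(r-1)$ for all $p\ne q$.
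\end{definition}

\paragraph{Formulas and systems.}
A \emph{formula} is a conjunction of clauses, each with at most three literals on distinct variables. By the Sparsification Lemma~\cite{IPZ}, ETH gives a constant $s_0>0$ such that satisfiability of formulas with $N$ clauses cannot be decided in time $O(2^{s_0N})$.

A \emph{$(\rho,n)$-system} consists of formulas $\psi_1,\dots,\psi_\rho$ on a variable set $V$, together with a set $\mathcal O\subseteq V$ of $n$ \emph{outputs}. Choose for each $i$ its own assignment $\alpha_i:V\to\F$ satisfying $\psi_i$. The $\rho\times n$ matrix with entries $Z_{iv}=(-1)^{\alpha_i(v)}$, for $v\in\mathcal O$, is then an \emph{output matrix} of the system. The system is \emph{$C$-sparse} if $|V|\le Cn$, each $\psi_i$ has at most $Cn$ clauses, and each variable is in at most three clauses of each $\psi_i$.

Suppose that each $\psi_i$ is given by at most $C_0n$ constraints on at most three variables each. Write every constraint as clauses, give each occurrence of a variable its own copy, and tie each variable to its copies by a cycle of implications. This yields a $C$-sparse system with the same output matrices, where $C$ depends only on $C_0$.

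\paragraph{Asymptotics and random choices.}
In our reductions, $r$ and $\rho$ are fixed, and $N$ and $n$ are sufficiently large in terms of them. There, $O(\cdot)$, $o(\cdot)$ and polynomial bounds may depend on $r$ and $\rho$, whereas constants called \emph{absolute} may not. Error terms on matrices are entrywise.

For fixed $t$, one can construct in polynomial time a sample space of polynomial size for $O(n)$ uniform and $t$-wise independent bit strings of fixed length~\cite{Jof}. Our reductions try every point of such a space, so they are deterministic and return a list of instances. We use Chebyshev's inequality in the following form. Take $O(n)$ bounded random variables, all but $O(n)$ pairs of which are independent. With probability $1-o(1)$, their sum is within $n^{2/3}$ of its mean.

\paragraph{Codes.}
We need good codes whose parity checks have three terms.

\begin{lemma}\label{lem:code}
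There are absolute constants $0<\gamma\le1$ and $\Delta$ with the following property. For every large $\ell$, one can compute in polynomial time a set of triples in $[1,\ell]^3$, with each index in at most $\Delta$ triples, such that
\[\code_\ell=\{x\in\F^\ell: x_{i_1}+x_{i_2}+x_{i_3}=0\text{ for every triple }(i_1,i_2,i_3)\}\]
has dimension and minimum distance at least $\gamma\ell$.
\end{lemma}

\begin{proof}
The expander codes of Sipser and Spielman~\cite{SS} are binary linear codes, constructible in polynomial time, with rate and relative distance bounded away from zero. Their checks have bounded size, each coordinate is in boundedly many checks, and consecutive available lengths have bounded ratio. Replace each check $x_1+\dots+x_e=0$ by new coordinates $y_0,\dots,y_e$ and the checks $y_{t-1}+x_t+y_t=0$ and $y_0=y_e=0$. Pad the code to length $\ell$ with coordinates forced to be zero. A check $y=0$ is written as $y+y+y=0$.
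\end{proof}

An \emph{information set} of a linear code is a set of coordinates on which every assignment extends to exactly one codeword. A \emph{product} of linear codes consists of the arrays whose lines in each direction belong to the corresponding factor. Its minimum distance is the product of the minimum distances, and a product of information sets is an information set.

\section{General reduction}\label{sec:red}

All four lower bounds with exponent $rk$ follow from one statement.

\begin{theorem}\label{th:main}
There is an absolute constant $C^*$ with the following property. For every sufficiently large power of two $r$, there are a rational $0<\eta<1$ and a polynomial-time algorithm that maps a formula $\phi$ with $N$ clauses to a list of cell graphs with $k\le C^*N/r$, such that:
\begin{itemize}
\item[(a)] if $\phi$ is satisfiable, then in some graph of the list $r$ covers form an $o(1)$-simplex;
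\item[(b)] if in some graph of the list $r$ covers form an $\eta$-simplex, then $\phi$ is satisfiable.
\end{itemize}
\end{theorem}

Here is the idea. We split $\phi$ among $m=\Theta(r)$ parties. Party $i$ holds a string $X_{ij}$ that it should share with party $j$, so the parties are consistent when $X$ is symmetric. Index the parties by $\F^{\log m}$. Symmetry then says that, for every $c$, the function $i\mapsto X_{i,i+c}$ has period $c$. Equivalently, its Fourier transform vanishes at all $a$ with $a\cdot c=1$. Further parties hold a rounded version of this transform, which can be checked through inner products. The check is only approximate, and a product code makes it exact. This is Lemma~\ref{lem:gram}.

Lemma~\ref{lem:graph} then places the formulas of all parties in one graph whose number of vertices is linear in the size of a single formula. Finally, we add cells that turn the intended Gram matrix into that of a simplex. Few cells suffice because the matrix $M$ below has bounded operator norm.

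\subsection{From formulas to Gram matrices}

\begin{lemma}\label{lem:gram}
There are an absolute integer $C\ge1$ and an absolute constant $0<\varepsilon<1$ with the following property. For every sufficiently large $\rho$, there are a rational $\rho\times\rho$ matrix $M$ with unit diagonal and $0\preceq M\preceq CI$, and a polynomial-time algorithm that maps a formula $\phi$ with $N$ clauses to a list of $C$-sparse $(\rho,n)$-systems with $N/\rho\le n\le CN/\rho$, such that:
\begin{itemize}
\item[(a)] if $\phi$ is satisfiable, then some system has an output matrix with $ZZ^\top=nM+o(n)$;
\item[(b)] if some system has an output matrix with $ZZ^\top\preceq n(M+\varepsilon I)$, then $\phi$ is satisfiable.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q=\lceil2\gamma^{-3/2}\rceil$ and $\varepsilon=\gamma^3/8$. Let $m$ be the largest power of two with $(1+2\Delta+2Q^2)m\le\rho$, and identify $[1,m]$ with $F=\F^{\log m}$. Put
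\[m'=\lfloor\gamma m/2\rfloor,\qquad L=\lceil4N/(\gamma m'^2)\rceil,\qquad n=2mL.\]
Then $n$ lies between $N/\rho$ and an absolute multiple of $N/\rho$. Let $\mathcal P$ be the product code $\code_m\otimes\code_m\otimes\code_L$. Fix information sets $K$ of $\code_m$ and $K'$ of $\code_L$, and disjoint sets $K_1,K_2\subseteq K$ of size $m'$.

\medskip\noindent\textbf{Splitting the formula.}
Split the clauses evenly into groups indexed by $K_2$. Classify the variables by the set of groups in which they occur, and spread each class evenly over colors indexed by $K_1$. The number of variables of one color that occur in one group is at most
\[3\lceil N/m'\rceil/m'+2^{m'}\le4N/m'^2\le|K'|.\]
For each variable $v$ and each group $j$ containing it, we can therefore choose $s(v,j)\in K'$ so that distinct variables of the same color get distinct values in group $j$.

An array $X\in\F^{F\times F\times[1,L]}$ is \emph{symmetric} if $X_{ijs}=X_{jis}$ for all $i,j,s$. Its slice $X_i=(X_{ijs})_{j,s}$ is \emph{legal} if it belongs to $\code_m\otimes\code_L$ and satisfies the following.
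\begin{itemize}
\item If $i\in K_1$, then for each variable $v$ of color $i$, the bit $X_{i,j,s(v,j)}$ is the same for all groups $j$ containing $v$.
\item If $i\in K_2$, then the assignment $v\mapsto X_{i,\mathrm{color}(v),s(v,i)}$ satisfies the clauses of group $i$.
\end{itemize}

\begin{claim}\label{cl:array}
If a symmetric array with legal slices exists, then $\phi$ is satisfiable. If $\phi$ is satisfiable, then such an array exists in $\mathcal P$.
\end{claim}

In the first case, the slices in $K_1$ define an assignment. By symmetry, the slices in $K_2$ check this same assignment. In the second case, write the value of $v$ at $(\mathrm{color}(v),j,s(v,j))$ and at $(j,\mathrm{color}(v),s(v,j))$ for each group $j$ containing $v$. Fill the rest of $K\times K\times K'$ with zeros and extend to $X\in\mathcal P$. Exchanging the first two indices gives a codeword with the same values on the information set, so $X$ is symmetric. This proves Claim~\ref{cl:array}.

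\medskip\noindent\textbf{The systems.}
The outputs, that is, the columns of $Z$, are indexed by $\{1,2\}\times F\times[1,L]$. We call the columns $(1,j,s)$ \emph{plain} and the columns $(2,c,s)$ \emph{skew}. The $2m$ columns with last index $s$ form \emph{layer} $s$. A column is \emph{frozen for} $a\in F$ if it is plain, or if it is $(2,c,s)$ with $a\cdot c=1$.

Let $\mathcal T$ be the set of the $2Q^2$ odd multiples of $1/(2Q)$ of absolute value less than $Q$. The rows of $Z$ are $x_i$ for $i\in F$, two rows $z_\tau,w_\tau$ for each triple $\tau$ of $\code_m$, and $u_{a,t}$ for $a\in F$ and $t\in\mathcal T$. We add \emph{spare} rows to reach exactly $\rho$ rows.

The \emph{seed} of layer $s$ is chosen uniformly. It consists of a symmetric binary matrix $(R_{ijs})_{i,j\in F}$ and, for each column of the layer, a sign $\theta_a$ for each $a\in F$ and a sign for each spare row. The seeds of the layers are pairwise independent. Given the seeds, the formulas impose the following constraints and no others.
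\begin{itemize}
\item Row $x_i$ has auxiliary variables that form a legal slice $X_i$, and
\[x_i(1,j,s)=(-1)^{X_{ijs}+R_{ijs}},\qquad x_i(2,c,s)=x_i(1,i+c,s).\]
\item For $\tau=(i_1,i_2,i_3)$, we have $z_\tau(1,j,s)=(-1)^{R_{i_1js}+R_{i_2js}+R_{i_3js}}$.
\item In every column frozen for $a$, we have $u_{a,t}=\theta_a\sgn(-t)$.
\end{itemize}
Each row needs at most $(\Delta+2)n$ constraints on at most three variables. The systems can thus be made $C$-sparse for an absolute $C$.

For a single column $\xi\in\mathbb R^\rho$, we use the names of the rows for its entries. Let $H$ be the orthogonal matrix with $H_{ai}=(-1)^{a\cdot i}/\sqrt m$. Define linear maps $A_\tau$ and $A$ by
\[A_\tau\xi=x_{i_1}+x_{i_2}+x_{i_3}-z_\tau-2w_\tau,\qquad
A\xi=Hx-\tilde u,\quad\text{where }\tilde u_a=\frac1{2Q}\sum_{t\in\mathcal T}u_{a,t}.\]
We have $\|A_\tau\|_F^2\le14$ and $\|A\|_F^2=3m/2$. In every output matrix, $\tilde u_a=0$ in the columns frozen for $a$. In particular, $\|A\xi\|^2=m$ in every plain column.

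\medskip\noindent\textbf{The matrix $M$ and part (a).}
Given a symmetric $X\in\mathcal P$ and the seeds, define a matrix $Z(X)$ as follows. The rows $x_i$ are as displayed above, and the spare rows are read from the seeds. In each column, let $U_a=0$ if the column is frozen for $a$, and $U_a=(Hx)_a$ otherwise. Set
\[z_\tau=x_{i_1}x_{i_2}x_{i_3},\qquad w_\tau=\sgn(x_{i_1}+x_{i_2}+x_{i_3}),\qquad u_{a,t}=\theta_a\sgn(\theta_aU_a-t).\]
If the slices of $X$ are legal, then $Z(X)$ is an output matrix. Indeed, the constraint on $z_\tau$ holds because $X\in\mathcal P$, and the other constraints hold by definition.

A layer of $Z(X)$ depends on $X$ and $R$ only through $(X_{ijs}+R_{ijs})_{i,j}$, which is a uniform symmetric matrix. The distribution of a layer therefore depends only on $\rho$. Let $M=\mathbb E[\xi\xi^\top]$, where $\xi$ is a uniform column of such a random layer. This matrix is rational and positive semidefinite, with unit diagonal. The layers are pairwise independent, so Claim~\ref{cl:array} and Chebyshev's inequality give~(a).

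In a plain column, the entries $x_i$ are independent uniform signs. In the column $(2,c,s)$, the vector $x$ is constant on each set $\{i,i+c\}$, and these sets carry independent uniform signs. Hence $(Hx)_a=0$ when $a\cdot c=1$, and so $U=Hx$ in every skew column.

\begin{claim}\label{cl:norm}
We have $\|M\|\le7+12\Delta+2Q^2$.
\end{claim}

It suffices to bound $\mathbb E[\xi\xi^\top]$ for each fixed column position. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. The block of the spare rows is the identity.

Next take the block of all rows $x_i,z_\tau,w_\tau$. Each of these entries is an odd function of at most three of the independent signs, so it has mean zero. Each sign affects at most $2(1+2\Delta)$ entries. Every row of the block thus has at most $6+12\Delta$ nonzero entries, all of absolute value at most $1$. The norm of the block is at most $6+12\Delta$.

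Finally, fix $t\in\mathcal T$. We show that the block of the rows $u_{a,t}$ is the identity. Averaging $u_{a,t}$ over $\theta_a$ gives $f(U_a)$, where $f(y)=\frac12(\sgn(y-t)-\sgn(-y-t))$ is odd. For $a\ne a'$, the corresponding entry is therefore $\mathbb E[f(U_a)f(U_{a'})]$. It vanishes if the column is frozen for $a$ or for $a'$. Otherwise the column is $(2,c,s)$ with $a\cdot c=a'\cdot c=0$. Split the sum $(Hx)_a$ into parts $P$ and $P'$ according to whether $(a+a')\cdot i$ is $0$ or $1$. Then $U_a=P+P'$ and $U_{a'}=P-P'$. Both halves of $F$ are unions of sets $\{i,i+c\}$, on which $(-1)^{a\cdot i}x_i$ is constant. So $P$ and $P'$ are independent and identically distributed. Exchanging them negates $f(U_a)f(U_{a'})$, and the entry is zero. This proves Claim~\ref{cl:norm}, and we take $C$ at least this large.

\begin{claim}\label{cl:trace}
We have $\tr(A_\tau MA_\tau^\top)=0$ for every $\tau$, and $\tr(AMA^\top)\le\frac m2(1+Q^{-2})$.
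\end{claim}

These traces are $\mathbb E\|A_\tau\xi\|^2$ and $\mathbb E\|A\xi\|^2$. The first vanishes because any three signs satisfy
\begin{equation}\label{eq:maj}
y_1+y_2+y_3=y_1y_2y_3+2\sgn(y_1+y_2+y_3).
\end{equation}
For the second, half of the columns are plain and have $\|A\xi\|^2=m$. In a skew column, $A\xi=U-\tilde u$. Among the multiples of $1/Q$ of absolute value at most $Q$, the number $\tilde u_a$ is a closest one to $U_a$. Since $|y|-Q\le y^2/(4Q)$ for all real $y$,
\[(U_a-\tilde u_a)^2\le\frac1{4Q^2}+\frac{U_a^4}{16Q^2}.\]
The variable $U_a$ is a linear combination of independent uniform signs with variance at most $2$, so $\mathbb E[U_a^4]\le3\cdot2^2$. Thus $\mathbb E\|A\xi\|^2\le m/Q^2$ in a skew column. This proves Claim~\ref{cl:trace}.

\medskip\noindent\textbf{Part (b).}
Fix any seeds and an output matrix with $ZZ^\top\preceq n(M+\varepsilon I)$. Let $X$ be the array formed by the legal slices behind its rows $x_i$. Every matrix $B$ with $\rho$ columns satisfies
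\begin{equation}\label{eq:test}
\|BZ\|_F^2\le n\tr(BMB^\top)+\varepsilon n\|B\|_F^2.
\end{equation}

For $B=A_\tau$, the right-hand side is at most $14\varepsilon n$. Suppose that $X_{i_1js}+X_{i_2js}+X_{i_3js}=1$. Then $z_\tau=-x_{i_1}x_{i_2}x_{i_3}$ in the column $(1,j,s)$, and~\eqref{eq:maj} gives $A_\tau\xi\equiv2\pmod4$. The word $X_{i_1}+X_{i_2}+X_{i_3}$ therefore has weight at most $14\varepsilon n/4=7\varepsilon mL<\gamma^2mL$. It belongs to $\code_m\otimes\code_L$, so it is zero. This holds for every $\tau$, and hence $X\in\mathcal P$.

For $B=A$, the right-hand side of~\eqref{eq:test} is at most $m^2L(1+Q^{-2}+3\varepsilon)$. The plain columns contribute exactly $m^2L$ to the left-hand side. In the column $(2,c,s)$, let $x'_i=x_{i+c}$. Then $(Hx')_a=(-1)^{a\cdot c}(Hx)_a$, and since $R$ is symmetric,
\[|\{i:X_{i,i+c,s}\ne X_{i+c,i,s}\}|=\tfrac14\|x-x'\|^2=\sum_{a:\,a\cdot c=1}(Hx)_a^2\le\|A\xi\|^2.\]
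Summing over the skew columns, we find that $X$ and its transpose $(X_{jis})$ differ in at most $(Q^{-2}+3\varepsilon)m^2L<\gamma^3m^2L$ positions. Both belong to $\mathcal P$, so they are equal. By Claim~\ref{cl:array}, $\phi$ is satisfiable.
\end{proof}

\subsection{Many formulas in one graph}

Let $\A=\F\times\F^2\times\F^3$, a group of order $64$. Let $\A_1$ and $\A_2$ be its first two factors, viewed as subgroups. Let $\chi_0$ be the character that equals $-1$ exactly when the first coordinate is $1$.

\begin{lemma}\label{lem:graph}
Fix $C$ and $\rho$. From a $C$-sparse $(\rho,n)$-system, one can compute in polynomial time a list of cell graphs of the following form. Each has a \emph{selector} cell $[1,\rho]\times\A$ and $\nu\le4Cn$ \emph{base} cells. The base cells are copies of $\A$, and they include one cell for each variable. The \emph{mode} of a transversal $T$ is its vertex in the selector, and its \emph{output} is $(\chi_0(T(v)))_{v\in\mathcal O}$.
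\begin{itemize}
\item[(i)] In each graph, the outputs of any transversals of modes $(1,0),\dots,(\rho,0)$ are the rows of an output matrix.
\item[(ii)] For every output matrix $Z$, some graph has transversals $T_{i,g}$, one of each mode $(i,g)$, with the following properties. The output of $T_{i,0}$ is row $i$ of $Z$. On every base cell, $T_{i,g}(c)=T_{i,0}(c)+g$. For $i\ne i'$,
\[\langle\hat T_{i,g},\hat T_{i',g'}\rangle=\tfrac1{64}\chi_0(g+g')(ZZ^\top)_{ii'}+o(n).\]
\end{itemize}
\end{lemma}

\begin{proof}
The base cells are the variable cells and further cells called \emph{slots}. Each base cell $c$ receives \emph{origins} $o_1(c),\dots,o_\rho(c)\in\A$. For $t\in[1,3]$, let $\ell^t(c)\in\F^\rho$ collect the $t$-th bits of the $\F^3$-components of these origins. We call $(\ell^1(c),\ell^2(c),\ell^3(c))$ the \emph{label} of $c$.

The tuple of origins of a variable is uniform in $\A^\rho$, and these tuples are $6$-wise independent. If the variable is an output, we then reset the first coordinate of all its origins to $0$. For each of the $8^\rho$ labels, we create $\lceil2Cn/8^\rho\rceil$ slots with that label. Thus $\nu\le4Cn$. The $\A_1$- and $\A_2$-components of the origins of a slot form its \emph{mask}. The masks are uniform and pairwise independent, and are chosen independently of the origins of the variables.

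Write each clause with three literals, repeating a literal if necessary. Let $e_i$ be the $i$-th unit vector of $\F^\rho$. A clause of $\psi_i$ on the variables $v_1,v_2,v_3$ is placed in a slot $\sigma$ with
\begin{equation}\label{eq:label}
\ell^t(\sigma)=\ell^t(v_t)+e_i\qquad\text{for all }t\in[1,3].
\end{equation}
Distinct clauses of one formula must get distinct slots. The label requested by a clause is uniform, and clauses with no common variable make independent requests. By Chebyshev's inequality, a placement exists with probability $1-o(1)$. We discard the choices for which none exists. Otherwise we fix a placement without looking at the masks.

Besides the edges inside the cells, there are two kinds of edges.
\begin{itemize}
\item In mode $(i,g)$, the \emph{allowed} vertices are $o_i(v)+g+\A_1$ in the cell of a variable $v$, and $o_i(\sigma)+g+\A_2$ in a slot $\sigma$. The selector vertex $(i,g)$ is adjacent to all other vertices of the base cells.
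\item Fix a surjection $\A_2\to[1,3]$. Take a clause of $\psi_i$ placed in $\sigma$, and an element $\beta\in\A_2$ with image $t$. Let $b\in\A_1$ be the value of $v_t$ that falsifies the $t$-th literal. A \emph{clause edge} joins $o_i(\sigma)+\beta$ in $\sigma$ to $o_i(v_t)+b$ in the cell of $v_t$.
\end{itemize}

\begin{claim}\label{cl:induced}
If both ends of a clause edge of $\psi_i$ are allowed in mode $(i',g)$, then $(i',g)=(i,0)$.
\end{claim}

The hypothesis gives $o_i(v_t)+o_{i'}(v_t)\in g+\A_1$ and $o_i(\sigma)+o_{i'}(\sigma)\in g+\A_2$. These two sums have the same $\F^3$-component. Hence $\ell^t(v_t)+\ell^t(\sigma)$ has equal entries at $i$ and $i'$. By~\eqref{eq:label} this vector is $e_i$, so $i'=i$. Then $g\in\A_1\cap\A_2=\{0\}$. This proves Claim~\ref{cl:induced}.

\medskip
In a mode with $g\ne0$, any choice of one allowed vertex per base cell thus gives a transversal, so the graph is a cell graph. In mode $(i,0)$, such a choice has the form $T(v)=o_i(v)+\alpha(v)$ and $T(\sigma)=o_i(\sigma)+\beta(\sigma)$, with $\alpha(v)\in\A_1$ and $\beta(\sigma)\in\A_2$. It is independent exactly when, in each slot that holds a clause of $\psi_i$, the element $\beta(\sigma)$ points to a literal that is true under $\alpha$. For an output $v$ we have $\chi_0(T(v))=(-1)^{\alpha(v)}$. This proves~(i).

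For~(ii), fix assignments $\alpha_i$ behind $Z$, and choose suitable pointers $\beta_i$ without looking at the masks. This defines $T_{i,0}$. Its translates by $g$ are allowed in mode $(i,g)$, so they define transversals $T_{i,g}$. For $i\ne i'$, the transversals $T_{i,g}$ and $T_{i',g'}$ agree on a base cell $c$ exactly when $T_{i,0}(c)+T_{i',0}(c)=g+g'$. We examine this sum in each kind of cell.
\begin{itemize}
\item For a variable that is not an output, the sum is uniform in $\A$. The expected contribution to the inner product is $0$.
\item For an output $v$, its first coordinate is $\alpha_i(v)+\alpha_{i'}(v)$, and the other five are uniform. The expected contribution is $\frac1{64}\chi_0(g+g')Z_{iv}Z_{i'v}$.
\item For the slots, condition on the origins of the variables. The $\F^3$-component of the sum has the required value in exactly one eighth of the slots. The masks make the other three coordinates uniform. The expected total contribution is $0$.
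\end{itemize}
By Chebyshev's inequality, some choice of the origins of the variables admits a placement and makes all total contributions of the variable cells equal to their means up to $o(n)$. For this choice, some choice of masks does the same for the slots. The selector contributes $O(1)$.
\end{proof}

\subsection{Completing to a simplex}

\begin{lemma}\label{lem:signs}
Let $B$ be a rational symmetric $\rho\times\rho$ matrix with zero diagonal and $\|B\|\le1/2$. There is a distribution $\mu$ on $\{\pm1\}^\rho$, with rational probabilities, such that $\mathbb E_{y\sim\mu}[yy^\top]=I+B$.
\end{lemma}

\begin{proof}
Let $B'_{ij}=\sin(\pi B_{ij}/2)$. The $e$-th entrywise power of $B$ is a principal submatrix of $B^{\otimes e}$, so its norm is at most $\|B\|^e$. The power series of the sine gives $\|B'\|\le\sinh(\pi/4)<1$. Hence $I+B'$ is the covariance matrix of a centered Gaussian vector. The signs $y_i$ of its coordinates satisfy $\mathbb E[y_iy_j]=\frac2\pi\arcsin B'_{ij}=B_{ij}$ for $i\ne j$. The suitable distributions thus form a nonempty rational polytope, which contains a rational point.
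\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\rho=r/64$, and identify $[1,\rho]$ with $\F^{\log\rho}$. Apply Lemma~\ref{lem:gram} to $\phi$, and then Lemma~\ref{lem:graph} to each system. Put
\[W=\lceil12C/\varepsilon\rceil,\qquad \omega=\frac W2+\frac1{64},\qquad \lambda=\frac\nu{64}+\Big(2C\omega+\frac W2\Big)n.\]
For a character $\chi$ of $\A$, let $P_\chi=\chi\chi^\top$. Let $\lambda_\chi$ be $0$ for the trivial character $\mathbf 1$, be $\lambda$ for $\chi_0$, and be $\nu/64$ otherwise. Since $\|M-I\|\le C$, Lemma~\ref{lem:signs} gives a distribution $\mu$ for $B=-(M-I)/(2C)$.

To each graph we add cells with two vertices $+1$ and $-1$. Such a cell contributes $\frac12T(c)T'(c)$ to $\langle\hat T,\hat T'\rangle$.
\begin{itemize}
\item For each output $v$, we add $W$ \emph{copy cells}. The vertex $a$ of the cell of $v$ is adjacent to the vertex $-\chi_0(a)$ of each of them. These cells repeat the output of a transversal.
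\item A \emph{fixed cell} for a sign vector $Y$ indexed by the modes has its vertex $-Y_{i,g}$ adjacent to the selector vertex $(i,g)$, for every mode. A transversal of mode $(i,g)$ must pick $Y_{i,g}$ there. The \emph{first family} has $\lfloor4C\omega n\mu(y)\rfloor$ fixed cells for $y\otimes\chi_0$, for each $y\in\{\pm1\}^\rho$. The \emph{second family} has $\lfloor2(\lambda-\lambda_\chi)/\rho\rfloor$ fixed cells for each nontrivial character $\zeta\otimes\chi$ of $\F^{\log\rho}\times\A$.
\end{itemize}
Every old transversal extends in exactly one way, so the result is a cell graph. Its number of vertices is at most
\[r+64\nu+2Wn+8C\omega n+256\lambda\le C'n\]
for an absolute integer $C'$. Hence $n\le k\le C'n\le64CC'N/r$. We set $C^*=64CC'$ and $\eta=1/(C'r)$.

The contribution of the fixed cells to an inner product depends only on the two modes. Let $\Gamma_1$ be the $r\times r$ matrix of these contributions. Up to $O(1)$, the two families give
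\[\omega n\big((2C+1)I-M\big)\otimes P_{\chi_0}
\qquad\text{and}\qquad
\sum_\chi(\lambda-\lambda_\chi)\,I\otimes P_\chi-\frac\lambda\rho J.\]
Define also
\[\Gamma_0=\frac\nu{64}\sum_{\chi\ne\mathbf 1}I\otimes P_\chi+n\Big(\omega M-\frac1{64}I\Big)\otimes P_{\chi_0}.\]
Adding the first family to $\Gamma_0$ cancels $M$ and leaves $\sum_\chi\lambda_\chi I\otimes P_\chi$. Therefore $\Gamma_0+\Gamma_1=64\lambda(I-J/r)+O(1)$. The diagonal entries of $\Gamma_0$ equal $63\nu/64+Wn/2$, which is the contribution of the base and copy cells to $D$. So the diagonal entries of $\Gamma_0+\Gamma_1$ are $D+O(1)$, and
\begin{equation}\label{eq:simplex}
\Gamma_0+\Gamma_1=\frac D{r-1}(rI-J)+O(1).
\end{equation}
The main term on the right is the Gram matrix of a $0$-simplex.

\medskip\noindent\textbf{Part (a).}
Take $Z$ from Lemma~\ref{lem:gram}(a) and the transversals $T_{i,g}$ from Lemma~\ref{lem:graph}(ii). For fixed $i$, these transversals pick distinct vertices in every base cell. Up to $o(n)$, the base cells therefore contribute
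\[\frac\nu{64}\sum_{\chi\ne\mathbf 1}I\otimes P_\chi+\frac n{64}(M-I)\otimes P_{\chi_0}\]
to their Gram matrix. The copy cells contribute $\frac W2ZZ^\top\otimes P_{\chi_0}$. Together this is $\Gamma_0+o(n)$. By~\eqref{eq:simplex}, the complements of the $T_{i,g}$ form an $o(1)$-simplex.

\medskip\noindent\textbf{Part (b).}
Take the transversals of an $\eta$-simplex. Since $\eta k\le n/r$, their pairwise inner products are at most $n/r$. If two of them had the same mode, they would agree on all fixed cells. Their inner product would then be at least
\[2C\omega n-\frac{Wn}2-\frac\nu{64}-O(1)\ge\frac{CWn}2-\frac{Cn}{16}-O(1)>n.\]
So each of the $r$ modes occurs exactly once. By~\eqref{eq:simplex}, the cells that are not fixed contribute $\Gamma_0$ to the Gram matrix, with an error of at most $n/r+O(1)$ in each entry.

Restrict these matrices to the modes $(i,0)$. By Lemma~\ref{lem:graph}(i), the outputs of the corresponding transversals form an output matrix $Z$. The restricted error has operator norm at most $\rho(n/r+O(1))\le n$. The copy cells contribute $\frac W2ZZ^\top$, and the selector and base cells contribute a positive semidefinite matrix. Thus
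\[\frac W2ZZ^\top\preceq\frac{63\nu}{64}I+n\Big(\omega M-\frac1{64}I\Big)+nI\preceq\frac W2nM+6CnI.\]
This gives $ZZ^\top\preceq n(M+\varepsilon I)$, and $\phi$ is satisfiable by Lemma~\ref{lem:gram}(b).
\end{proof}

\section{Distances for which enumeration is optimal}\label{sec:hard}

We now show that four of the measures can recognize a simplex.

\begin{lemma}\label{lem:threshold}
Let \textup{\texttt{dist}} be \textup{\texttt{MinHam}}, \textup{\texttt{MinJac}}, \textup{\texttt{MinOts}} or \textup{\texttt{SumJac}}. Let $r\ge2$, let $0<\eta<1$ be rational, and put $\eta'=\eta^2/(4r^2)$. For a cell graph, one can compute in polynomial time a threshold $d$ with two properties. Every $\eta'$-simplex has value at least $d$, and every $r$-tuple of minimum vertex covers with value at least $d$ is an $\eta$-simplex.
\end{lemma}

\begin{proof}
Write $\delta_{pq}=\delta(S_p,S_q)$ and $\varphi(x)=2x/(1+x)$. By~\eqref{eq:plotkin}, $\sum_{p<q}(\delta_{pq}-\delta_0)\le0$.

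For the three minimum measures, \eqref{eq:dist} lets us choose $d$ so that reaching it means $\delta_{pq}\ge\delta_0-\eta'$ for all $p<q$. An $\eta'$-simplex satisfies this. Conversely, it implies $\delta_{pq}\le\delta_0+\binom r2\eta'\le\delta_0+\eta$ for all $p<q$.

For \texttt{SumJac}, let $d=\binom r2(\varphi(\delta_0)-2\eta')$. Between $0$ and $1$ we have $0<\varphi'\le2$ and $\varphi''\le-1/2$. The first bound shows that an $\eta'$-simplex reaches $d$. By the second,
\[\varphi(\delta_{pq})\le\varphi(\delta_0)+\varphi'(\delta_0)(\delta_{pq}-\delta_0)-\tfrac14(\delta_{pq}-\delta_0)^2.\]
We sum over all pairs, noting that the linear terms have a nonpositive sum. A tuple that reaches $d$ then satisfies $\sum_{p<q}(\delta_{pq}-\delta_0)^2\le8\binom r2\eta'\le\eta^2$.
\end{proof}

\begin{theorem}\label{th:hard}
Let \textup{\texttt{dist}} be \textup{\texttt{MinHam}}, \textup{\texttt{MinJac}}, \textup{\texttt{MinOts}} or \textup{\texttt{SumJac}}. Then \DMVC{} can be solved in time $2^{rk}(r|V(G)|)^{O(1)}$. Assuming ETH, there is $\kappa>0$ such that, for each fixed and sufficiently large power of two $r$, it cannot be solved in time $O(2^{\kappa rk})$, even on graphs with at most $2k$ vertices.
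\end{theorem}

\begin{proof}
For the upper bound, try all $r$-tuples of minimum vertex covers. For the lower bound, let $\kappa=s_0/(2C^*)$. By Theorem~\ref{th:main} and Lemma~\ref{lem:threshold}, a large formula $\phi$ is satisfiable exactly when some graph of the list has $r$ covers that reach its threshold. The supposed algorithm would decide this in time $2^{s_0N/2}N^{O(1)}$, contrary to ETH.
\end{proof}

\paragraph{Discussion.}
The reduction knows $k$. The bound for \texttt{MinHam} therefore also applies to the problem of~\cite{BJM}, where $k$ is given and the covers have size at most $k$. Nor does the hardness come from finding the covers, which can all be listed in time $2^kk^{O(1)}$ on our graphs. So, under ETH and for the same values of $r$, choosing $r$ points with the largest minimum distance from an explicitly given subset of $\{0,1\}^\ell$ also requires time $2^{\Omega(r\ell)}$.

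\section{Distances that allow a faster algorithm}\label{sec:sum}

By~\eqref{eq:dist}, $\texttt{SumOts}=\texttt{SumHam}/(2k)$, so it suffices to treat \texttt{SumHam}.

\subsection{Upper bound}

The next lemma is the vertex cover form of a lemma of Hajnal~\cite{Haj}. We include its short proof.

\begin{lemma}\label{lem:hajnal}
The union of all minimum vertex covers of a graph has at most $2k$ vertices.
\end{lemma}

\begin{proof}
Let $U$ and $K$ be the union and the intersection of a nonempty family of minimum covers. We show by induction that $|U|+|K|\le2k$. This is clear for a single cover. Let $S$ be a further one. The neighbors of a vertex outside $U$ all lie in $K$, so $(S\cap U)\cup K$ is a vertex cover. Its size is at least $|S|$, which gives $|S\setminus U|\le|K\setminus S|$. Hence $|U\cup S|+|K\cap S|\le|U|+|K|$.
\end{proof}

\begin{theorem}\label{th:sumalg}
For \textup{\texttt{SumHam}} and \textup{\texttt{SumOts}}, \DMVC{} can be solved in time $2^k(r+1)^{2k}(r|V(G)|)^{O(1)}$.
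\end{theorem}

\begin{proof}
If each vertex $v$ lies in $y_v$ of the $r$ covers, then $\texttt{SumHam}=\sum_vy_v(r-y_v)$, as observed in~\cite{BFJ}. List the minimum covers. For $p=1,\dots,r$, compute all sums of $p$ of their indicator vectors from the sums of $p-1$ of them, keeping one witness for each sum. By Lemma~\ref{lem:hajnal}, each stage has at most $(r+1)^{2k}$ sums. Finally, compare the best sum of $r$ vectors with the threshold.
\end{proof}

\subsection{Lower bound}

We combine Lemma~\ref{lem:graph} with the grouping of clauses and the use of detecting families introduced in~\cite{BKP}.

\begin{theorem}[Lindstr\"om~\cite{Lin}; see also~\cite{BKP}]\label{th:detect}
There is an absolute constant $C_1$ such that, for every $b\ge2$, some family of at most $C_1b/\log b$ subsets of $[1,b]$ has the following property. Any two distinct functions $[1,b]\to[0,5]$ have different sums over some set of the family.
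\end{theorem}

\begin{theorem}\label{th:sumhard}
Let \textup{\texttt{dist}} be \textup{\texttt{SumHam}} or \textup{\texttt{SumOts}}. Assuming ETH, there is $\kappa>0$ such that, for each fixed and sufficiently large power of two $r$, \DMVC{} cannot be solved in time $O(2^{\kappa k\log r})$, even on graphs with at most $2k$ vertices.
\end{theorem}

\begin{proof}
Let $\rho=r/64$ and $b=\lfloor\rho/30\rfloor$, and let $\phi$ have $N$ clauses. At the cost of an absolute factor in $N$, we may assume that each variable is in at most three clauses. Replace each clause by the equation stating that its literals and two new Boolean variables sum to $3$. These equations are solvable exactly when $\phi$ is satisfiable, and their left-hand sides take values in $[0,5]$.

Each equation shares a variable with at most six others. By greedy coloring, we split the equations into at most $N/b+7$ \emph{blocks}, each made of at most $b$ equations on disjoint sets of variables. A variable lies in at most three blocks, and a block has at most $5b$ variables. We can thus color the variables with $15b\le\rho/2$ colors so that those of each block get distinct colors.

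Number the equations of each block starting from $1$. For each block and each set of Theorem~\ref{th:detect}, create an output $v$. Let $E_v$ consist of the equations of the block whose numbers lie in that set. Define a system as follows.
\begin{itemize}
\item For $i\le\rho/2$, the formula $\psi_i$ has the variables of color $i$ as auxiliary variables. It sets each output $v$ equal to the literal of color $i$ in $E_v$, or to $0$ if there is no such literal.
\item For $i>\rho/2$, the formula $\psi_i$ sets $v$ to $1$ if $i>\rho/2+3|E_v|$, and to $0$ otherwise.
\end{itemize}
The number of outputs satisfies $N/b\le n\le(N/b+7)C_1b/\log b$. Each formula has one constraint per output, so the system can be made $C$-sparse for an absolute $C$.

Column $v$ of an output matrix sums to zero exactly when $v$ has the value $1$ in $\rho/2$ rows, that is, when the left-hand sides in $E_v$ add up to $3|E_v|$. By Theorem~\ref{th:detect}, this happens for all $v$ exactly when every left-hand side equals $3$. (For a short block, give the missing positions the value $3$.) Hence $\phi$ is satisfiable if and only if some output matrix has all its column sums equal to zero.

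Apply Lemma~\ref{lem:graph}. In each graph and for each output $v$, add a cell $\{\pm1\}\times\A$. Its vertex $(y,g)$ is adjacent to the selector vertices $(i,g')$ with $g'\ne g$, and to the vertices $a$ of the cell of $v$ with $\chi_0(a)\ne y$. A transversal $T$ of mode $(i,g)$ extends uniquely, by the vertex $(\chi_0(T(v)),g)$. We obtain cell graphs with
\[k\le r+256Cn+128n\le C_2N/\log r\]
for an absolute $C_2$.

By~\eqref{eq:plotkin}, $r$ covers have $\texttt{SumHam}\ge r^2D$ exactly when their transversals use all vertices of each cell equally often. Suppose that they do. Then every mode occurs once, and $(1,0)$ and $(-1,0)$ are used equally often in each new cell. By Lemma~\ref{lem:graph}(i), the modes $(i,0)$ give an output matrix with zero column sums. Conversely, take such a matrix and the transversals of Lemma~\ref{lem:graph}(ii). They use each selector vertex once, each vertex of a base cell $\rho$ times, and each vertex of a new cell $\rho/2$ times.

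So $\phi$ is satisfiable exactly when some graph of the list reaches the threshold $r^2D$. For a small enough $\kappa$, independent of $r$, the supposed algorithm would contradict ETH.
\end{proof}

\paragraph{Discussion.}
The value of \texttt{SumHam} depends only on how often each vertex is used, which amounts to $O(k\log r)$ bits. The measure \texttt{SumJac} also rewards equal distances, because $\varphi$ is strictly concave. This forces the whole Gram matrix in Lemma~\ref{lem:threshold} and accounts for the gap between the two measures. Note that Theorem~\ref{th:sumalg} uses that the covers have minimum size, while the $2^{rk}$ algorithm of~\cite{BJM} also handles larger covers.

\section{Conclusion}\label{sec:concl}

Under ETH, the exponent $r^2k^2$ of~\cite{BRV} for diverse minimum vertex covers can be lowered to $k\log r$ for two measures and to $rk$ for the other four, and no further, up to constant factors. Our lower bounds keep $r$ equal to a fixed power of two while $k$ grows. We do not know how large $r$ can be, as a function of $k$, before enumeration stops being optimal. We also leave open whether \texttt{SumJac} is harder than \texttt{SumHam} for \textsc{Minimum Steiner Tree}, the other application of~\cite{BRV}.

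\end{document}
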